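# The cost of exact percolation on networks with bounded loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite network that fulfills the loop bound $r$, the NIB-method computes the cluster-size distribution of bond percolation exactly, one equivalence class at a time. We study how far its running time can be improved in terms of the number $b$ of nodes in the largest class. For $r\le1$ polynomial time suffices, while for $r\ge3$ the problem is as hard as on arbitrary networks with $b-2$ nodes. For $r=2$, time $2^{O(\sqrt b)}$ suffices up to a polynomial factor, and three results limit further progress. First, the problem is #P-hard for every fixed rational occupation probability $p\in(0,1)$. Second, when $p$ is part of the input, it is equivalent under subexponential-time reductions to computing permanents of order $\Theta(\sqrt b)$. Third, any scheme that evaluates a class by combining vector messages bilinearly along a tree needs messages of dimension $2^{\Omega(\sqrt b)}$ in the worst case. No complexity hypothesis is assumed.

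## I. Introduction

Belief propagation loses accuracy on networks with short loops. The **KCN-method** [1, 2] addresses this by treating exactly the loops of length at most $r+2$ around each node. Most numerical work uses $r=1$ or $r=2$.

The **NIB-method** [3] works with intersections of the KCN neighborhoods, and Hack [4] extended it to percolation and matrix spectra. When the loop bound is fulfilled, the intersections form equivalence classes and the method is exact. A percolation update then averages over the edge configurations of one class, of which there can be $2^{\Theta(b^2)}$ for a class with $b$ nodes.

In [4] this procedure is called optimal in time complexity. The statement rests on [3, Claim 4], which compares it only with a restricted family of belief propagation algorithms. Here we ask what other exact algorithms can achieve. The answer changes twice as $r$ grows, and the delicate case is $r=2$.

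### A. Contribution

All results concern the exact cluster-size distribution on finite networks that fulfill the loop bound. Running times are given up to polynomial factors.

- We solve the problem in polynomial time for $r\le1$, in time $2^{O(\sqrt b)}$ for $r=2$, and in time $2^{O(b)}$ for all $r$ (Section IV).
- We show that $r=3$ is as hard as having no loop bound, and that $r=2$ is #P-hard for every fixed rational $p\in(0,1)$ (Section V).
- For $r=2$, with $p$ in the input, we reduce the problem to and from permanents of order $\Theta(\sqrt b)$. Thus the exponent $\sqrt b$ can be improved by more than any constant factor if and only if the exponent $N$ in Ryser's algorithm for $N\times N$ permanents can (Sections V and VI).
- For $r=2$ and every rational $p\in(0,1)$, we prove that the optimal worst-case message dimension of bilinear tree schemes is $2^{\Theta(\sqrt b)}$ (Section VII).

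## II. Target problems

### A. Percolation

The **base graph** is finite, simple and connected, with $n$ nodes. Each edge is occupied independently with a rational probability $p\in(0,1)$, and we write
$$y\equiv\frac1{1-p}>1 .$$
Let $\pi_i(s)$ be the probability that the cluster of node $i$ has $s$ nodes, and let $H_i(x)\equiv\sum_s\pi_i(s)x^s$.

The problem $\mathrm{Perc}_r$ asks for $H_i$, given $p$, $i$ and a base graph that fulfills the loop bound $r$. Throughout, "poly" denotes a polynomial in the bit length of the input.

### B. The permanent

The **permanent** of an $N\times N$ integer matrix $W$ is $\operatorname{per}W\equiv\sum_{\rho\in S_N}\prod_\alpha W_{\alpha\rho(\alpha)}$. It is #P-hard for matrices with entries in $\{0,1\}$ [5], and Ryser's formula computes it in time $2^N\mathrm{poly}$ [6].

Exponential lower bounds for such problems are usually derived from the counting exponential time hypothesis [7]. However, subexponential algorithms for related problems, including the Tutte polynomial, have recently been announced [8]. We therefore do not use that hypothesis.

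## III. The NIB-method

### A. The classes

The neighborhood $N_i$ consists of the edges at $i$ and the cycles through $i$ of length at most $r+2$. The loop bound is **fulfilled** if, for each $i$, every cycle through $i$ lies in $N_i$.

A **block** is a maximal 2-connected subgraph or a bridge. In a 2-connected graph, any node and any edge lie on a common cycle. Hence the loop bound is fulfilled exactly when, within each block, every node and every edge not incident to it lie on a common cycle of length at most $r+2$. In that case $N_i$ is the union of the blocks containing $i$, and the **classes** $N_i\cap N_j$ of [3, 4] are the blocks. We let $b$ be the largest number of nodes in a class.

**Claim 1.** *The loop bound $1$ is fulfilled if and only if all blocks are complete graphs. The loop bound $2$ is fulfilled if and only if all blocks are complete multipartite graphs.*

*Proof.* Take a node $i$ and an edge $uv$ of a 2-connected block, with $i\ne u,v$. They lie on a triangle if and only if $i$ is adjacent to both $u$ and $v$. This gives the first statement.

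If they lie on a cycle of length at most four, then $i$ is adjacent to $u$ or to $v$. When this always holds, non-adjacency is an equivalence relation, so the block is complete multipartite.

Conversely, suppose the block is complete multipartite and $iuv$ is not a triangle. Then $i$ shares a part with one endpoint, say $v$. By 2-connectivity, $i$ has a neighbor $u'\ne u$, and $iuvu'$ is a cycle. ∎

### B. The messages

Take a class $\mathcal K$ with node set $V$ and a **root** $o\in V$. Let $\Gamma$ be the cluster of $o$ inside $\mathcal K$, and put
$$G_{\mathcal K\to o}(\mathbf z)\equiv\sum_{S\ni o}\Pr(\Gamma=S)\prod_{v\in S\setminus o}z_v .$$
We use the same notation for any rooted graph, and drop the subscript when it is clear. The NIB equations, normalized so that each node is counted once, are
$$H_{\mathcal K\to o}=G_{\mathcal K\to o}(\mathbf z),\qquad z_v=x\prod_{\mathcal K'\ni v,\ \mathcal K'\ne\mathcal K}H_{\mathcal K'\to v},\qquad H_i=x\prod_{\mathcal K\ni i}H_{\mathcal K\to i}.\tag{1}$$
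One pass over the tree of blocks solves (1) for a given $x$, and $n+1$ values of $x$ determine $H_i$. All messages have polynomial bit length. The whole cost therefore lies in evaluating $G$.

## IV. Faster updates

For a nonempty graph $\mathcal K$, let $C(\mathcal K)\equiv\sum_F(y-1)^{|F|}$, where $F$ runs over the connected spanning edge sets. Let $e(S)$ be the number of edges inside $S$. The event $\Gamma=S$ says that the occupied edges connect $S$ and that none of them leaves $S$. Hence
$$G(\mathbf z)=y^{-e(V)}\sum_{S\ni o}y^{e(V\setminus S)}\,C(\mathcal K[S])\prod_{v\in S\setminus o}z_v .\tag{2}$$

To treat complete multipartite graphs, we introduce the ring $\Lambda\equiv\mathbb Q[P_1,P_2,\dots]$, with $P_0\equiv1$, and the following notation.

- The variable $P_j$ has **weight** $j$. We write $[A]_w$ and $[A]_{\le w}$ for the parts of $A$ of weight $w$ and of weight at most $w$.
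- A **rescaling** multiplies each variable of weight $j$ by $\tau^j$. If $A$ has weight at most $d$, interpolation in $\tau$ expresses $[A]_w$ and $[A]_{\le w}$ as linear combinations of $d+1$ rescalings of $A$. The same device works for ordinary degree.
- A **form of size** $m$ is an element $\sum_{j=0}^mc_jP_j$.
- For a partition $\lambda$, let $P_\lambda\equiv\prod_\alpha P_{\lambda_\alpha}$, and let $K_\lambda$ be the complete multipartite graph with part sizes $\lambda_\alpha$. The linear map $L:\Lambda\to\mathbb Q$ is defined by $L(P_\lambda)\equiv C(K_\lambda)$ and $L(1)\equiv0$.

If $\mathcal K$ has parts $V_\alpha$ of sizes $n_\alpha$, then
$$e(V\setminus S)=\binom{|V|-|S|}2-\sum_\alpha\binom{n_\alpha-|S\cap V_\alpha|}2 .$$
Thus (2) becomes
$$G(\mathbf z)=y^{-e(V)}\sum_wy^{\binom{|V|-w}2}L\Big(\Big[\prod_\alpha\ell_\alpha\Big]_w\Big),\qquad \ell_\alpha\equiv\sum_{S\subseteq V_\alpha}y^{-\binom{n_\alpha-|S|}2}P_{|S|}\prod_{v\in S\setminus o}z_v,\tag{3}$$
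where $S$ must contain $o$ if $o\in V_\alpha$. Up to powers of $y$, the coefficients of $\ell_\alpha$ are elementary symmetric polynomials in the $z_v$, so they can be computed in polynomial time.

**Theorem 1.** *$\mathrm{Perc}_r$ can be solved in time $\mathrm{poly}$ for $r\le1$, in time $2^{O(\sqrt b)}\mathrm{poly}$ for $r=2$, and in time $2^{O(b)}\mathrm{poly}$ for every $r$.*

*Proof.* Since $G(1,\dots,1)=1$, equation (2) determines $C(\mathcal K)$ from the values of $C$ on proper induced subgraphs. Tabulating these values gives the last bound.

For $r=2$, we use (3) in the same way to tabulate $L(P_\lambda)$ by increasing weight. We then evaluate (3) by multiplying out the $\ell_\alpha$. There are $2^{O(\sqrt b)}$ partitions of size at most $b$, and hence that many monomials. For $r\le1$, only powers of $P_1$ occur. ∎

The recursion is due to Gilbert [9] for complete graphs and to Buzacott [10] in general. The rest of the paper concerns the limits of Theorem 1.

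## V. From the permanent to percolation

### A. Arbitrary messages

We first show that pendant leaves can imitate any incoming messages. Attaching leaves only adds classes with two nodes, so it preserves the loop bound.

**Claim 2.** *For a connected rooted graph and rational $\mathbf z$, the value $G(\mathbf z)$ can be computed in polynomial time from the polynomials $H_o$, at the same $p$, of graphs obtained by attaching leaves.*

*Proof.* By interpolating $\tau\mapsto G(\mathbf z+\tau\mathbf 1)$, we may assume that no $z_v$ vanishes. Attaching $d_v$ leaves to each $v\ne o$ gives
$$H_o(x)=x\,G\big((x\,u^{d_v})_v\big),\qquad u\equiv1-p+px .$$
Let $Q\ge5$ be a prime dividing no numerator or denominator of $p$ or of the $z_v$. There are at least two primitive roots modulo $Q$, so we can choose $x\not\equiv0$ such that $u$ is one of them. We then choose $d_v<Q$ with $xu^{d_v}\equiv z_v$, and obtain $G(\mathbf z)$ modulo $Q$.

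After clearing known denominators, $G(\mathbf z)$ is an integer of polynomial bit length. Polynomially many primes of polynomial size therefore determine it. ∎

**Theorem 2.** *For every rational $p\in(0,1)$, computing $H_o$ on an arbitrary base graph with $m$ nodes reduces in polynomial time to $\mathrm{Perc}_3$ with the same $p$ and $b=m+2$.*

*Proof.* Add two nodes $\star,\star'$ adjacent to each other and to all old nodes. An old node $i$ and an old edge $uv$ not incident to it lie on the cycle $i\star uv\star'$. The node $i$ and an edge $u\star$ lie on the cycle $i\star u\star'$, and likewise for $u\star'$. The remaining pairs lie on triangles. So the loop bound $3$ is fulfilled.

Put $z_\star=z_{\star'}=0$ and $z_v=x$ elsewhere. Then $G=\sum_s\pi_o(s)(1-p)^{2s}x^{s-1}$, where $\pi_o$ refers to the old graph. Claim 2 and interpolation in $x$ finish the proof. ∎

The next claim removes the need for irrational roots.

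**Claim 3.** *Let $F$ be a multilinear map of polynomials $g_1,\dots,g_m\in\mathbb Q[X]$ with $\deg g_\alpha\le n_\alpha$. In polynomial time, and independently of $F$, one can express $F(g_1,\dots,g_m)$ as a linear combination of values of $F$ at tuples of polynomials $\prod_{v=1}^{n_\alpha}(1+z_{\alpha v}X)$ with rational $z_{\alpha v}$.*

*Proof.* Put $g^\eta_\alpha\equiv(1-\eta)\prod_{v=1}^{n_\alpha}(1+vX)+\eta g_\alpha$. Its roots are simple at $\eta=0$, so Newton iteration gives, in polynomial time,
$$g_\alpha^\eta=g_\alpha^\eta(0)\prod_v\big(1+z_{\alpha v}(\eta)X\big)\pmod{\eta^{m+1}},$$
with $z_{\alpha v}\in\mathbb Q[\eta]$ of degree at most $m$. The value of $F$ at the right-hand sides has polynomially bounded degree in $\eta$, so we can interpolate it. Its remainder modulo $\eta^{m+1}$ is $F(g_1^\eta,\dots,g_m^\eta)$, since the latter has degree at most $m$. Now set $\eta=1$. ∎

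**Claim 4.** *For forms $\ell_\alpha$ of sizes $n_\alpha\ge1$, the value $L(P_1\prod_\alpha\ell_\alpha)$ can be computed in polynomial time with an oracle for $\mathrm{Perc}_2$, at the same $p$ and with $b\le1+\sum_\alpha n_\alpha$.*

*Proof.* Take the complete multipartite graph with parts of sizes $n_\alpha$ and one more part $\{o\}$. It fulfills the loop bound $2$. By Claim 2 we can interpolate $\tau\mapsto G(\tau\mathbf z)$, which separates the weights $w$ in (3). This gives $L(P_1\prod_\alpha\ell_\alpha)$ for the particular forms in (3). Those forms are the images of the polynomials $\prod_{v\in V_\alpha}(1+z_vX)$ under the invertible linear maps $X^j\mapsto y^{-\binom{n_\alpha-j}2}P_j$. Claim 3 extends the computation to all forms. ∎

### B. A filter

We now construct an element $B\in\Lambda$ such that $L(AB)$ isolates the colorings with $k$ color classes of size $T$.

Let $f(x)\equiv\sum_{j\ge0}y^{-\binom j2}x^j/j!$. For $q\ge1$, define a ring homomorphism $\varphi_q:\Lambda\to\mathbb Q[t_1,\dots,t_q]$ and a linear functional $\mathbb E$ by
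$$\varphi_q(P_j)\equiv j!\,[x^j]\prod_{c=1}^qf(t_cx),\qquad \mathbb E\prod_ct_c^{i_c}\equiv\prod_cy^{\binom{i_c}2}.$$
Then $\mathbb E\,\varphi_q(P_\lambda)$ is the sum, over all assignments of $q$ colors to the nodes of $K_\lambda$, of $y$ raised to the number of monochromatic edges. Indeed, $\mathbb E$ counts all monochromatic pairs, and $\varphi_q$ discounts those within a part.

By the Fortuin–Kasteleyn identity [11], this sum equals $\sum_Fq^{\mathrm{comp}(F)}(y-1)^{|F|}$. Here $F$ runs over all edge sets and $\mathrm{comp}(F)$ is the number of components. So $\mathbb E\,\varphi_q(A)$ is a polynomial in $q$, and
$$\mathbb E\,\varphi_q(A)=[A]_0+q\,L(A)+O(q^2).\tag{4}$$

Write $\log f(x)=\sum_j\kappa_jx^j$. Since $1/y=1-p$, the exponential formula shows that $j!\kappa_j$ is the sum of $(-p)^{|F|}$ over the connected graphs $F$ on $j$ labeled nodes. This is $(-p)^{j-1}$ times the Tutte polynomial of the complete graph at $(1,1-p)$. That polynomial is nonzero and has nonnegative coefficients, so $\kappa_j\ne0$. We may thus define
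$$\sigma_j\equiv\kappa_j^{-1}[x^j]\log\sum_{i\ge0}P_i\frac{x^i}{i!}.$$
The element $\sigma_j$ is homogeneous of weight $j$, and $\varphi_q(\sigma_j)=\sum_ct_c^j$.

Fix $1\le k\le T$. Let
$$g(u)\equiv\prod_{j=0}^{T-1}(u-y^j)=\sum_jg_ju^j,\qquad h(t)\equiv\sum_jg_jy^{-\binom j2}t^j .$$
Up to scaling, $h$ is the classical Stieltjes–Wigert polynomial. Since $\binom{i+j}2=\binom i2+\binom j2+ij$, we have $\mathbb E[t^ih(t)]=y^{\binom i2}g(y^i)$. This vanishes for $0\le i<T$, and takes a value $\gamma\ne0$ for $i=T$. Finally, put
$$\psi_d\equiv\sum_{j\ge1}\big([t^j]h^d\big)\sigma_j,\qquad \Phi^{(s)}\equiv\sum_{d=1}^k\frac{(-1)^{d-1}s^d}{d}\psi_d,\qquad B\equiv[s^k]\exp\Phi^{(s)} .\tag{5}$$
The **filter** $B$ has weight at most $kT$.

**Claim 5.** *If $A\in\Lambda$ is homogeneous of weight $kT$, then*
$$L(AB)=\frac{(-1)^{k-1}\gamma^k}{k}\,[t_1^T\cdots t_k^T]\,\varphi_k(A).$$

*Proof.* Let $B_q\equiv[s^k](1+h(0)s)^q\exp\Phi^{(s)}$. It depends polynomially on $q$, and $B_0=B$. Since $\sum_ch(t_c)^d=qh(0)^d+\varphi_q(\psi_d)$, we have
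$$\varphi_q(B_q)=[s^k]\prod_{c=1}^q(1+sh(t_c))=\sum_{|I|=k}\ \prod_{c\in I}h(t_c).$$
Multiply the summand for $I$ by a monomial of degree $kT$ and apply $\mathbb E$. The result vanishes unless each $t_c$ with $c\in I$ has exponent at least $T$, which forces the monomial to be $\prod_{c\in I}t_c^T$. By symmetry, and since $f(0)=1$, for all $q\ge k$ we get
$$\mathbb E\,\varphi_q(AB_q)=\binom qk\gamma^k\,[t_1^T\cdots t_k^T]\,\varphi_k(A).$$
Both sides are polynomials in $q$. As $A$ has no constant term, (4) shows that the coefficient of $q$ on the left is $L(AB_0)$. The coefficient of $q$ in $\binom qk$ is $(-1)^{k-1}/k$. ∎

### C. Encoding the permanent

Given an $N\times N$ integer matrix $W$ and an integer $U>3N$, take $T\equiv2U$ and $k\equiv N+1$. With $\tilde P_j\equiv y^{\binom j2}P_j$, define
$$A_0\equiv\tilde P_{T-1}\prod_{j=1}^N\tilde P_{U-j},\qquad A_W\equiv P_1A_0\prod_{\alpha=1}^N\Big(\sum_{j=1}^NW_{\alpha j}\tilde P_{U+j}\Big),$$
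and let $\Delta(W)\equiv[t_1^T\cdots t_k^T]\,\varphi_k(A_W)$.

**Claim 6.** *$\Delta(W)-k!\operatorname{per}W\in y^{U-N-1}\mathbb Z[y]$.*

*Proof.* We have
$$\varphi_k(\tilde P_j)=\sum_{i_1+\dots+i_k=j}\binom j{i_1,\dots,i_k}y^{\sum_{c<c'}i_ci_{c'}}\,t_1^{i_1}\cdots t_k^{i_k}.$$
If two of the $i_c$ are positive, the exponent of $y$ is at least $j-1$. Also $\varphi_k(P_1)=\sum_ct_c$. Modulo $y^{U-N-1}$, we may therefore replace each factor of index $j$ by $\sum_ct_c^j$.

It remains to choose an index $U+j$ for each row, and to distribute all factors among $k$ colors so that each color has total $T$. The index $T-1$ must share its color with the index $1$ alone. All other indices lie strictly between $T/3$ and $2T/3$, so they form pairs. A pair has total $T$ only if it is $\{U-j,U+j\}$. Thus the rows choose a permutation, and the $k$ pairs can be colored in $k!$ ways. ∎

Let $Q$ be a prime dividing the numerator of $y$, which exists because $y>1$. The exponent of $Q$ in $k!$ is at most $N$. Hence, among the rationals with denominator prime to $Q$,
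$$\Delta(W)/k!=\operatorname{per}W\pmod{Q^{\,U-2N-1}}.\tag{6}$$

### D. Short sums of products

To apply Claim 4, we must write $B$ as a combination of products of forms. Expanding it into monomials may produce $2^{\Theta(T)}$ of them, which costs as much as computing the permanent directly. We show that far fewer products suffice. The same statement will give the reverse reduction.

Fix integers $2\le a\le T$. Let $X_j$ and $X_j'$ be variables of weight $j$, for $1\le j\le T^2$. A variable is **middle** if its weight lies in $(T/a,\,aT]$, and **outer** otherwise. A **term** is an outer monomial of weight at most $T^2$, multiplied by at most $5a^{13}T$ affine functions of the middle variables.

Let $X(x)\equiv\sum_jc_jX_jx^j$ with rational $c_j$. Let $\chi$ be a rational linear functional on power series that depends only on the coefficients of $x^1,\dots,x^{T^2}$. We consider three types of polynomials $\Phi$:

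1. $\chi(\log(1+X(x)))$;
2. $\chi(\exp X(x))$;
3. $\sum_{1\le j\le T^2/2}j!\,X'_j\,[x^j]\exp X(x)$.

Each has weight at most $T^2$ and no constant term.

**Claim 7.** *For $\Phi$ of these types, $[\exp\Phi]_{\le T^2}$ is a linear combination of $a^{O(T/a)}$ terms. The combination can be found in time $a^{O(T/a)}\mathrm{poly}$, and all numbers in it have polynomial bit length.*

*Proof.* Factors polynomial in $T$ are absorbed in $a^{O(T/a)}$, because $a\le T$.

*Step 1: there are few outer monomials.* Let $\iota\equiv\lfloor T/a\rfloor$. In one family of variables, an outer monomial of weight at most $T^2$ is described by two partitions. One has parts of size at most $\iota$, and the other has at most $\iota$ parts. By conjugation, the number of choices for each is at most
$$e^{T/a}\prod_{j\le\iota}\big(1-e^{-j/(aT)}\big)^{-1}\le e^{T/a}\prod_{j\le\iota}\Big(1+\frac{aT}j\Big)=e^{T/a}\binom{aT+\iota}\iota=a^{O(T/a)}.$$
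Here we evaluated the generating function of such partitions at $e^{-1/(aT)}$.

So the set $\mathcal N$ of exponent vectors of outer monomials of weight at most $T^2$ has size $a^{O(T/a)}$. It is closed downwards. Newton's forward difference formula therefore writes any polynomial $\Psi$ of weight at most $T^2$ as
$$\Psi=\sum_{\theta\in\mathcal N}I_\theta\cdot\Psi|_{\text{outer variables}=\theta}.\tag{7}$$
Each $I_\theta$ is a combination of the monomials indexed by $\mathcal N$, with coefficients of polynomial bit length.

*Step 2: we may treat the outer variables as numbers.* Let $\Phi_d$ be the part of $\Phi$ of degree $d$ in the middle variables. Define
$$\Xi\equiv\Big(\sum_{j\le T^2}\Phi_0^j/j!\Big)\cdot\Big(\text{the part of }\exp\sum_{1\le d\le aT}\Phi_d\text{ of middle degree at most }aT\Big).$$
A monomial of weight at most $T^2$ has middle degree below $aT$, so $[\exp\Phi]_{\le T^2}=[\Xi]_{\le T^2}$. Since $\Xi$ has weight at most $2T^4$, this is a combination of polynomially many rescalings of $\Xi$. By (7), it suffices to decompose the second factor of $\Xi$ after substituting numbers of polynomial bit length for the outer variables.

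*Step 3: each $\Phi_d$ is a short sum of powers.* Write $X(x)=R(x)+M(x)$, where $R$ is now numerical and $M$ contains the middle variables. The parts of degree $d\ge1$ of $\log(1+X)$ and $\exp X$ are
$$\frac{(-1)^{d-1}}d(1+R)^{-d}M^d\qquad\text{and}\qquad\frac1{d!}e^RM^d .$$
In type 3, the middle variables $X_j'$ contribute $[x^{aT}]\,e^RM'M^{d-1}/(d-1)!$, where $M'(x)\equiv\sum j!X_j'x^{aT-j}$ is summed over the middle indices $j\le T^2/2$. For the other types, put $M'\equiv0$.

In every case, $\Phi_d$ is the image of $(M(x)+sM'(x))^d$ under a linear functional on polynomials in $x$ and $s$. The degrees in $x$ and $s$ are at most $daT$ and $d$. Lagrange interpolation at $(daT+1)(d+1)$ points gives
$$\Phi_d=\sum_{i\le4d^2aT}c_{di}\,\ell_{di}^{\,d},$$
where the $\ell_{di}$ are linear in the middle variables.

*Step 4: few factors have high degree.* Consider $\prod_{d,i}\exp(c_{di}\ell_{di}^d)$. Split each factor into its **head**, the part of degree at most $a^3$, and its **tail summands**. The latter are multiples of $\ell_{di}^j$ with $j>a^3$ and $d\mid j$. Expand the product, choosing from each factor either its head or one tail summand. We discard choices whose tail degrees add up to more than $aT$, as they do not affect the degrees we need.

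There are at most $4j^3aT$ tail summands of degree $j$. Evaluating the generating function of the choices at $e^{-1/a^2}$, we see that at most
$$e^{T/a}\prod_{j>a^3}\big(1+e^{-j/a^2}\big)^{4j^3aT}=e^{O(T/a)}$$
choices remain. The equality uses $\sum_{j>a^3}j^3e^{-j/a^2}=O(a^8e^{-a/2})=O(a^{-2})$.

The heads with $d>a^3$ equal $1$, and there are at most $4a^{10}T$ others. Each choice is thus a product of univariate polynomials in the $\ell_{di}$, of total degree at most $4a^{13}T+aT\le5a^{13}T$. We remove the degrees above $aT$ by rescaling. Finally, Claim 3 turns each product into polynomially many products of affine functions. ∎

For numerical $s$, the polynomial $\Phi^{(s)}$ in (5) is of type 1. Moreover, $[\exp\Phi^{(s)}]_{\le T^2}$ has degree at most $kT^2$ in $s$, and its coefficient of $s^k$ is $B$. By interpolation, **$B$ is a linear combination of $a^{O(T/a)}$ terms**.

### E. The reduction

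**Theorem 3.**

*(a) Let $2\le a\le N$. The permanent of an $N\times N$ integer matrix $W$ can be computed in time $a^{O(N/a)}\mathrm{poly}$ with an oracle for $\mathrm{Perc}_2$. All queries have polynomial length and $b\le a^{O(1)}N^2$.*

*(b) Suppose the oracle only accepts one fixed rational $p\in(0,1)$. Given in unary an integer $\beta\ge0$ with $|\operatorname{per}W|<2^\beta$, statement (a) holds with $N+\beta$ in place of $N$ in all bounds.*

*(c) For every $r\ge2$ and every fixed rational $p\in(0,1)$, $\mathrm{Perc}_r$ is #P-hard under polynomial-time Turing reductions.*

*Proof.* By Claim 5, $\Delta(W)$ is a known multiple of $L([A_W]_{kT}B)$. We write $[A_W]_{kT}$ as a combination of rescalings of $A_W$, and $B$ as a combination of terms. This leaves $a^{O(T/a)}$ values of the kind in Claim 4. In each, the sizes of the forms add up to $O(kT)+T^2+5a^{14}T^2$ at most.

For (a), take $U=3N+1$. Choose $p=1-1/y$, where $y\ge2$ is an integer of polynomial bit length exceeding $2\,k!\,N!\max|W_{\alpha j}|^N$. By Claim 6, the residue of $\Delta(W)$ modulo $y$ determines the permanent.

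For (b), take $U=3N+\beta+1$. The modulus in (6) is then at least $2^{\beta+1}$.

For (c), apply (b) to $0/1$ matrices with $\beta=O(N\log N)$ and $a=N+\beta$. The reduction then runs in polynomial time. A network that fulfills the loop bound $2$ also fulfills every larger one. ∎

## VI. From percolation to the permanent

We now show that the permanent is the only obstacle to faster algorithms for $r=2$.

**Theorem 4.** *Let $2\le a\le\sqrt b$. Then $\mathrm{Perc}_2$ can be solved in time $a^{O(\sqrt b/a)}\mathrm{poly}$ with an oracle for permanents of integer matrices. All queries have polynomial length and order at most $a^{O(1)}\sqrt b$.*

*Proof.* By (1), (3) and rescaling, it suffices to compute $L(A)$, where $A$ is a product of forms whose sizes add up to at most $b$. Put $T\equiv\lceil\sqrt{2b}\,\rceil$.

Take variables $\xi_j,\omega_j$ of weight $j$, and the pairing $\langle F,F'\rangle\equiv F(\partial)F'|_0$. Distinct monomials are orthogonal, and pairing a polynomial with $\exp\sum_jc_j\omega_j$ evaluates it at $\omega=c$. Define
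$$P_j(\omega)\equiv j!\,[x^j]\exp\sum_i\omega_ix^i,\qquad \Theta(\omega)\equiv\sum_{j\ge0}y^{\binom j2}[x^j]\exp\sum_i\kappa_i\omega_ix^i .$$
The polynomial $\varphi_q(A)$ is the value of $A(P(\omega))$ at $\omega_i=\kappa_i\sum_ct_c^i$. Since $\mathbb E$ factorizes over the colors, we get $\mathbb E\,\varphi_q(A)=\langle\Theta^q,A(P(\omega))\rangle$. Taking the coefficient of $q$ and using (4),
$$L(A)=\big\langle\log\Theta(\omega),\,A(P(\omega))\big\rangle=\Big\langle A(\xi)\log\Theta(\omega),\ \exp\sum_{1\le j\le T^2/2}\xi_jP_j(\omega)\Big\rangle .\tag{8}$$
Each monomial of the last exponential has the same weight in $\xi$ as in $\omega$. Hence only weights up to $2b\le T^2$ matter, and we cut all series at weight $T^2$. Each of the three ingredients of (8) is then a combination of $a^{O(T/a)}$ terms:

- The exponential is covered by type 3 of Claim 7.
- The series $\log\Theta$ is a combination of the powers $(\Theta-1)^j=j!\,[s^j]\exp(s(\Theta-1))$ with $j\le T^2$. Interpolation in $s$ reduces these to type 2.
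- At most $b/(T/a)\le aT$ factors of $A(\xi)$ contain a middle variable, so (7) applies directly.

Expand (8) accordingly. The outer monomials are paired directly. What remains are $a^{O(T/a)}$ pairings
$$\Big\langle\prod_{i=1}^m(c_i+\ell_i),\ \prod_{j=1}^m(c'_j+\ell'_j)\Big\rangle ,$$
where the $\ell_i,\ell_j'$ are linear, $m\le10a^{13}T$, and the shorter product has been padded with factors $1$.

Such a pairing is a sum over the partial matchings between the two lists of factors. A matched pair contributes $\langle\ell_i,\ell_j'\rangle$, and an unmatched factor contributes its constant. Let $S_d$ be the total contribution of the matchings that leave $d$ factors unmatched on each side. Then
$$\operatorname{per}\big(\langle\ell_i,\ell_j'\rangle+s\,c_ic_j'\big)_{i,j}=\sum_{d=0}^md!\,S_d\,s^d .$$
So $m+1$ permanents of order $m$ determine the pairing $\sum_dS_d$. Clearing denominators makes the matrices integral. ∎

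**Corollary.** *Let $p$ be part of the input.*

1. *$\mathrm{Perc}_2$ can be solved in time $2^{\varepsilon\sqrt b}\mathrm{poly}$ for every $\varepsilon>0$ if and only if $N\times N$ integer permanents can be computed in time $2^{\varepsilon N}\mathrm{poly}$ for every $\varepsilon>0$.*
2. *$\mathrm{Perc}_2$ can be solved in time $2^{O(b^{1/2-\delta})}\mathrm{poly}$ for some $\delta>0$ if and only if these permanents can be computed in time $2^{O(N^{1-\delta'})}\mathrm{poly}$ for some $\delta'>0$.*

*Proof.* Apply Theorems 3(a) and 4. For the first statement, take $a$ to be a large constant, and then use an algorithm with sufficiently small $\varepsilon$ as the oracle. For the second, take $a$ to be a sufficiently small positive power of $N$ or of $b$. ∎

By Theorem 3(b), an algorithm with time $2^{O(b^{1/2-\delta})}\mathrm{poly}$ for a single rational $p\in(0,1)$ would already compute $0/1$ permanents in time $2^{O(N^{1-\delta'})}$.

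## VII. The dimension of the messages

For algorithms that work by message passing inside a class, we obtain an unconditional bound.

A **tree scheme** for $G$ is a rooted binary tree whose leaves are the nodes $v\ne o$ of the class. The leaf $v$ sends the vector $(1,z_v)$. Each inner vertex sends a bilinear function of the two vectors it receives, and the last one outputs $G(\mathbf z)$. The tree and the bilinear maps may depend arbitrarily on the class and on $p$, but not on $\mathbf z$. The **width** is the largest dimension of a message.

The NIB update is a tree scheme with one coordinate per edge configuration. The algorithm of Theorem 1 is also one: it builds the elementary symmetric polynomials of each part and then multiplies the $\ell_\alpha$.

**Theorem 5.** *Fix a rational $p\in(0,1)$. Every class with at most $b$ nodes that fulfills the loop bound $2$ has a tree scheme of width $2^{O(\sqrt b)}$. For every sufficiently large $b$, there is such a rooted class for which every tree scheme has width $2^{\Omega(\sqrt b)}$.*

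*Proof.* Only the lower bound remains. Take $N$ large and even, and $U=3N+1$.

We first find a matrix of large rank. For $I\subseteq\{1,\dots,N\}$ with $|I|=N/2$, let $F_I\equiv\prod_{j\in I}\tilde P_{U+j}$. Then $P_1A_0F_IF_{I'}=A_W$, where the rows of $W$ are the unit vectors indexed by $I$ and by $I'$. Its permanent is $1$ if $I$ and $I'$ are complementary, and $0$ otherwise. By (6), the matrix $(\Delta(W)/k!)_{I,I'}$ is a permutation matrix modulo $Q$. It therefore has rank $\binom N{N/2}$.

Its entries vanish unless $A_W$ has weight $kT$. So it splits into at most $N^2$ blocks, according to $\sum_{j\in I}j$. By Claim 5, each block is proportional to a submatrix of $(L(P_1A_0F_IF_{I'}B))_{I,I'}$. The latter thus has rank at least $\binom N{N/2}/N^2$.

Choose a constant $a$ so large that $B$ is a combination of at most $2^{N/2}$ terms. Rank is subadditive, so some term $Y\Pi$, with outer monomial $Y$, satisfies
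$$\operatorname{rank}\big(L(P_1Y\cdot\Pi A_0F_I\cdot F_{I'})\big)_{I,I'}\ge2^{N/3}.$$
For some $m=O(N)$, all the $\Pi A_0F_I$ and $F_{I'}$ are combinations of monomials $P_\lambda$ in which $\lambda$ has at most $m$ parts, each of size at most $m$. Splitting by weight, we find $w,w'$ such that, over these partitions,
$$\operatorname{rank}\big(L(P_1YP_\lambda P_\mu)\big)_{|\lambda|=w,\ |\mu|=w'}\ge\frac{2^{N/3}}{(m^2+1)^2}.\tag{9}$$

Now take the complete multipartite class with the following parts:

- the root $\{o\}$;
- one part of size $j$ for each factor $P_j$ of $Y$;
- $12m$ **free** parts of size $12m$.

It has $O(N^2)$ nodes. Any tree scheme for it has a subtree whose leaf set $\mathcal U$ contains between one third and two thirds of the free nodes. The output is linear in the message leaving this subtree. Arrange the coefficients of $G$ in a matrix, with rows indexed by the monomials in $(z_v)_{v\in\mathcal U}$ and columns by the monomials in the other variables. The rank of this matrix is then at most the width.

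By counting, at least $2m$ free parts have $2m$ or more nodes in $\mathcal U$, and the same holds for the complement of $\mathcal U$. Choose $m$ parts of the first kind and $m$ other parts of the second kind. Given $\lambda$ and $\mu$, let $S$ consist of:

- the root and all the parts coming from $Y$;
- $\lambda_i$ nodes in $\mathcal U$ from the $i$th part of the first kind;
- $\mu_i$ nodes outside $\mathcal U$ from the $i$th part of the second kind.

By (3), for fixed $w,w'$, the coefficient of $\prod_{v\in S\setminus o}z_v$ is $L(P_1YP_\lambda P_\mu)$, times a nonzero factor depending only on $\lambda$ and one depending only on $\mu$. So the width is at least the rank in (9). Taking $N$ to be a small constant times $\sqrt b$ completes the proof. ∎

## VIII. Conclusion

When the loop bound is fulfilled, enumerating edge configurations is not the fastest exact way to perform the NIB update. For $r\le1$ the update takes polynomial time, and for $r\ge3$ a class is as hard as an arbitrary network of almost the same size. For $r=2$, the exponent drops from $b^2$ to $\sqrt b$. No tree scheme improves its order, and an arbitrary algorithm that handles all $p$ does so only if the corresponding improvement exists for the permanent.

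These results relate to earlier work as follows.

- **Algorithms.** The Tutte polynomial can be computed in vertex-exponential time [12]. Giménez, Hliněný and Noy [13] used integer partitions to compute it in time $\exp O(b^{2/3})$ on cographs with $b$ nodes, which include the complete multipartite graphs. Mann and Dobson [14] gave explicit message equations for cliques and chordless cycles. Given Claim 1, Theorem 1 is an application of such standard ideas.
- **Hardness.** Network reliability is #P-hard on general graphs [15], and its exponential complexity is studied in [7, 16]. The usual reductions replace edges by gadgets, which is not possible inside a complete multipartite class. Claims 5 and 7 take the place of those gadgets.
- **Tools.** Writing the exponential of a sum of powers as a product of univariate polynomials is Saxena's duality trick [17]. Spending subexponentially many queries to keep a size parameter small follows Curticapean [16]. Bounding width by the rank of a coefficient matrix goes back to Nisan [18].

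Our lower bounds concern exact values in the worst case, and do not restrict Monte Carlo estimates such as those in [1]. We have not treated matrix spectra, whose updates already take polynomial time. Two questions remain open:

- Is the mean cluster size alone as hard as the full distribution for $r=2$?
- Does the first statement of the Corollary hold for each fixed $p$? For dense $0/1$ matrices, Theorem 3(b) loses a factor $\log N$ in $\sqrt b$.
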